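# Limits of Source-Independent Context Quantization for Denoising Binary Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast denoising with quantized contexts can approach the optimum when the quantizer is fixed without knowledge of the source. The source is a binary symmetric Markov chain in Gaussian noise, with unknown flip probability in a compact subinterval of $(0,1/2)$. For $M$-level vector quantizers of $k$ symbols on each side, the minimax excess loss is**

$$\exp\Big\{-(2+o(1))\sqrt{\log M\cdot\log\big(k/\sqrt{\log M}\big)}\Big\}$$

**as $M\to\infty$, provided that $k/\sqrt{\log M}\to\infty$ and $\log k=o(\log M)$. The constant 2 is the same for every noise level and every nontrivial continuous loss. The lower bound holds for most flip probabilities, even if the rule that follows the quantizer knows the source. When $k$ is at least a fixed power of $M$, we find the minimax excess loss up to constant factors. Consequently, under squared loss on $n$ symbols, the context quantization denoiser of Sivaramakrishnan and Weissman has no polynomial rate on this family if its quantizer is fixed in advance, $k=n^{o(1)}$ and $M\le n^\beta$ with $\beta<1$. For $k$ of order $\log n$, the best rate of a bank of monotone context-free rules with such a quantizer is $\exp\{-(1+o(1))\sqrt{2\beta\log n\log\log n}\}$.**

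## I. Introduction

Suppose that a bounded real signal is observed through a known memoryless channel and must be estimated without a model for the signal. For finite alphabets, the DUDE [3] does this by grouping symbols according to their noisy contexts. The extension to continuous amplitudes in [2] has a cost exponential in the context length. Sivaramakrishnan and Weissman [1] avoid that cost by passing the $2k$ neighbors of each symbol through an $M$-level vector quantizer and running a context-free denoiser in each of the $M$ classes. According to [1, Theorem 5], with increasingly fine symbol-by-symbol quantizers the expected loss tends to the optimum for every stationary source. That theorem gives no rate. We ask what rate is possible if the quantizer may be any measurable map chosen before the data are seen.

Earlier work addresses other aspects of this question. Viswanathan and Ordentlich [4] bound from below the regret of discrete denoisers against sliding-window rules, which is a cost of learning the rule. Forchhammer, Wu and Andersen [5] design context quantizers for compression from given source statistics. Hu, Liu and Fu [6] balance quantization and estimation errors in forecasting, and obtain polynomial rates for a fixed number of lags. Hayashi and Tan [7] show that about $\sqrt k$ levels give an approximately sufficient statistic for a scalar parameter from $k$ samples. Our quantizer has a different task: it must preserve the posterior of the middle symbol, whichever parameter is in force. To our knowledge, the cost of this task has not been determined.

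We determine it for the binary symmetric Markov chain in Gaussian noise. If the flip probability were known, the excess loss would be of order $M^{-2}$ once $k$ exceeded a constant times $\log M$. When it is unknown, the minimax excess loss has the following orders for large $k$:

| Number of levels | Minimax excess loss |
|---|---|
| $M\le k^{1/2}$ | $M^{-2}$ |
| $k^{1/2}<M\le (k/2)^{3/2}$ | $M^{-1}k^{-1/2}$ |
| $(k/2)^{3/2}<M\le (k/3)^{3}$ | $M^{-2/3}k^{-1}$ |

The list continues indefinitely, and its limit is the formula in the abstract. Contexts far longer than the memory of the source therefore help, because the quantizer can learn the source from them. Symbol-by-symbol quantizers cannot exploit this: their excess loss is at least $\exp(-C\sqrt{\log M})$ for every $k$.

The reason is that a cell must serve every parameter value that the context cannot rule out. The posterior is analytic in the parameter, so the cell must record several of its Taylor coefficients, with decreasing accuracy. The main step is to show that these coefficients really are separate degrees of freedom, at every parameter value. We do this by reading the forward filter as the Schur algorithm [8], with the correlation of the source as the complex variable.

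Several ingredients have precedents. The squared-logarithmic entropy of classes of analytic functions is classical [9]. A related link between Ising chains and Schur parameters, with the magnetic field as the complex variable, appears in [10]. A converse for most parameter values follows the pattern of Rissanen [11]. Our quantizer uses Babai's successive rounding [12], together with the observation of [13] that an encoder can adapt to a distortion measure without describing it.

Section II defines the problem. Section III studies the posterior as a function of the parameter. Section IV constructs the quantizer and proves the matching converse. Section V transfers the results to denoisers that learn their rules from $n$ symbols.

## II. Problem Setting and Notations

Under $P_r$, the clean signal $\{X_i\}$ is the stationary symmetric Markov chain on $\{-1,1\}$ with flip probability $(1-r)/2$. The correlation $r$ lies in $R=[\rho_0,\rho]$, where $0<\rho_0<\rho<1$. We observe $Y_i=X_i+\sigma Z_i$, with $Z_i$ independent standard Gaussian and $\sigma>0$ known. The two channel output densities are $\varphi_\pm$.

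The loss $\Lambda:[-1,1]^2\to[0,\infty)$ is continuous and *nontrivial*, meaning that no $\hat x$ minimizes both $\Lambda(1,\cdot)$ and $\Lambda(-1,\cdot)$. Logarithms are natural, and $|\cdot|$ applied to a set is Lebesgue measure. Positive constants $c,C$ depend only on $\sigma,R,\Lambda$ and may change from line to line.

A *$(k,M)$-quantizer* is a measurable map $Q$ on $\mathbb R^{2k}$ with at most $M$ values. It may depend on $\sigma,R,\Lambda$, but not on $r$. Put $S=Q(Y_{-k}^{-1},Y_1^k)$ and

$$D_r(Q)=\min_g E_r\Lambda\big(X_0,g(S,Y_0)\big).$$

This is the stochastic counterpart of the benchmark $D_k^M$ of [1]. The minimizing rule may depend on $r$. Let $\mathbb D_r$ be the limit, as $n\to\infty$, of the least expected per-symbol loss of an $n$-block denoiser. We study

$$\mathcal E_r(Q)=D_r(Q)-\mathbb D_r,\qquad \mathcal E(k,M)=\inf_Q\sup_{r\in R}\mathcal E_r(Q).$$

To express the answer, let $J=J(k,M)$ be the least positive integer with $M\le (k/J)^{J(J+1)/4}$, and set $J=\infty$ if there is none. For finite $J$, define

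$$\Gamma(k,M)=M^{-2/J}\,(J/k)^{(J-1)/2}.\tag{1}$$

Write $w=\sqrt{J/k}$ and $\varepsilon=\sqrt{\Gamma}$. The definition of $J$ gives

$$w^{-J(J-1)/2}\le M\le w^{-J(J+1)/2},\qquad w^J\le\varepsilon\le w^{J-1},\qquad \prod_{j=0}^{J-1}\frac{w^j}{\varepsilon}=M.\tag{2}$$

## III. The Posterior as a Function of the Source

### A. Construction of the Posterior

Put $T_i=\tanh(Y_i/\sigma^2)$ and $u\oplus v=(u+v)/(1+uv)$. We repeatedly use the identity

$$t\oplus u-t\oplus v=\frac{(1-t^2)(u-v)}{(1+tu)(1+tv)}.\tag{3}$$

For $t_1,\dots,t_k\in(-1,1)$, define

$$f_{k+1}=0,\qquad f_i(z)=t_i\oplus\big(zf_{i+1}(z)\big),\qquad f(z;t_1^k)=f_1(z).\tag{4}$$

This is the Schur recursion. Since $u\mapsto t\oplus u$ is an automorphism of the unit disc, each $f_i$ is analytic on a neighborhood of the closed unit disc and has modulus less than one on that disc.

Bayes' rule gives $E_r[X_1\mid Y_1^k]=f(r;T_1^k)$. The two sides of the context are independent given $X_0$. Hence $E_r[X_0\mid Y_{-k}^{-1},Y_1^k]=\theta_k(r)$, where

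$$\theta_k(z)=\big(zf(z;T_1,\dots,T_k)\big)\oplus\big(zf(z;T_{-1},\dots,T_{-k})\big).\tag{5}$$

This function is analytic for $|z|<1$, with $|\theta_k(z)|\le 2/(1-|z|^2)$. On $R$ its modulus is at most $\bar\theta=\rho\oplus\rho<1$.

If $t$ and $\tilde t$ agree in their first $j$ entries, then (3) gives, at $z=0$,

$$f(z;t)-f(z;\tilde t)=(t_{j+1}-\tilde t_{j+1})\,z^j\prod_{l\le j}(1-t_l^2)+O(z^{j+1}).\tag{6}$$

By the Schwarz lemma, this difference has modulus at most $2|z|^j$. Padding shorter sequences with zeros, we conclude that $\theta_\infty(r)=E_r[X_0\mid Y_i,\ i\ne0]$ satisfies

$$|\theta_\infty(r)-\theta_k(r)|\le C\rho^k.\tag{7}$$

### B. Analysis

We first reduce the excess loss to the error in quantizing the posterior mean. Let

$$V_r(Q)=\min_\gamma E_r\big(\theta_k(r)-\gamma(S)\big)^2.$$

*Lemma 1:* For $r\in R$, the quantity $\mathcal E_r(Q)$ lies between $c$ and $C$ times $E_r(\theta_\infty-E_r[\theta_\infty\mid S])^2$, where $\theta_\infty=\theta_\infty(r)$. In particular,

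$$cV_r(Q)\le\mathcal E_r(Q)\le C\big(V_r(Q)+\rho^{2k}\big).$$

*Proof:* Let $U(\theta)$ be the Bayes risk of estimating a $\pm1$ variable of mean $\theta$ from one channel output. Given $X_0$, the output $Y_0$ is independent of the other outputs, so $D_r(Q)=E_rU(E_r[\theta_\infty\mid S])$. Likewise $\mathbb D_r=E_rU(\theta_\infty)$, because the effect of the ends of a block decays geometrically, as in (7).

The function $b(p)=\min_{\hat x}\{p\Lambda(1,\hat x)+(1-p)\Lambda(-1,\hat x)\}$ is concave and Lipschitz on $[0,1]$. It is not affine, since otherwise a minimizer at $p=1/2$ would also be one at both endpoints. Thus $\nu=-b''$ is a finite nonzero measure on $(0,1)$, and $b(p)$ differs by an affine function from $\int\min\{p(1-q),q(1-p)\}\,\nu(dq)$. It follows that $U$ differs by an affine function from $\int U_q\,\nu(dq)$, where

$$U_q(\theta)=\frac12\int\min\{(1-q)(1+\theta)\varphi_+(y),\ q(1-\theta)\varphi_-(y)\}\,dy.$$

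The two terms cross at $y^*=\frac{\sigma^2}{2}\log\frac{q(1-\theta)}{(1-q)(1+\theta)}$, and differentiation gives

$$-U_q''(\theta)=\frac{\sigma^2\big[(1-q)\varphi_+(y^*)+q\varphi_-(y^*)\big]}{2(1-\theta^2)}.$$

So $-U''$ is continuous and positive, and lies between $c$ and $C$ on $[-\bar\theta,\bar\theta]$. Expand $U$ to second order about $E_r[\theta_\infty\mid S]$. The linear term has mean zero, which proves the first assertion. The second follows from (7) and the orthogonal decomposition

$$E_r(\theta_\infty-E_r[\theta_\infty\mid S])^2=E_r(\theta_\infty-\theta_k(r))^2+V_r(Q).\qquad\blacksquare$$

The next lemma is the heart of the converse. It says that $O(J)$ nearby observations spread the first $J$ Taylor coefficients over a volume of at least $e^{-O(J^2)}$, whatever the distant observations are.

*Lemma 2:* There are $\delta\in(0,1)$, an integer $A\ge2$ and a constant $C$, depending only on $\rho$, with the following property. Let $J\ge1$ be any integer with $K=AJ\le k$. Fix $r_0\in R$ and $t_{K+1},\dots,t_k\in(-1,1)$. For $t\in[-\delta,\delta]^K$, let $a(t)\in\mathbb R^J$ consist of the Taylor coefficients of orders $0,\dots,J-1$ of $f(z;t,t_{K+1}^k)$ at $z=r_0$. Then, for every Borel set $\mathcal B\subset\mathbb R^J$,

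$$\big|\{t\in[-\delta,\delta]^K:a(t)\in\mathcal B\}\big|\le C^{J^2}|\mathcal B|.$$

*Proof:* Put $\rho_1=(1+\rho)/2$ and $s=\rho_1^{1/8}$. Choose $\kappa\in(0,1)$ with $(1+\kappa^2)/(1-\kappa^2)^2\le1/s$, and let $\delta=(1-s)\kappa/2$.

*Step 1: coordinates at the origin.* Let $u(t)=(u_0,\dots,u_{K-1})\in[-1,1]^K$ be the first $K$ Taylor coefficients of $f$ at $0$. By (6), $u_j$ equals $t_{j+1}\prod_{l\le j}(1-t_l^2)$ plus a function of $t_1^j$. The smooth map $t\mapsto u(t)$ is therefore injective and triangular, with Jacobian at least $(1-\delta^2)^{K^2}$.

*Step 2: stability.* Take $t,\tilde t$ in the cube, and mark the quantities belonging to $\tilde t$ by a tilde. We show that

$$\sup_{|z|\le1}|f-\tilde f|\le 2Ks^{-4K}\|u-\tilde u\|_1.\tag{8}$$

On power series modulo $z^m$, the norm $\|F\|_{(m)}=\sum_{j<m}|F_j|s^j$ is submultiplicative, and $\|zF\|_{(m)}=s\|F\|_{(m-1)}$. At stage $i\le K$ we use this norm with $m=K-i+1$ and omit the subscript. Backward induction gives $\|f_i\|\le\kappa$: we have $\|f_K\|\le\delta$, and the inductive step is $\|f_i\|\le(\delta+s\kappa)/(1-\delta s\kappa)\le\kappa$.

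Inverting (4) gives $zf_{i+1}=(f_i-t_i)H_i$, with $H_i=(1-t_if_i)^{-1}$. Let $d_i=\|f_i-\tilde f_i\|$. Since $t_i=f_i(0)$, both $|t_i-\tilde t_i|$ and $\|(f_i-t_i)-(\tilde f_i-\tilde t_i)\|$ are at most $d_i$. Also,

$$\|\tilde f_i-\tilde t_i\|\le\kappa,\qquad \|H_i\|\le\frac1{1-\kappa^2},\qquad \|H_i-\tilde H_i\|\le\frac{2\kappa d_i}{(1-\kappa^2)^2}.$$

Consequently $sd_{i+1}\le d_i(1+\kappa^2)/(1-\kappa^2)^2\le d_i/s$ for $i<K$. As $d_1\le\|u-\tilde u\|_1$, we obtain

$$\max_i|t_i-\tilde t_i|\le s^{-2K}\|u-\tilde u\|_1.$$

On the closed unit disc, (3) gives

$$|f_i-\tilde f_i|\le(1-\delta)^{-2}\big(|f_{i+1}-\tilde f_{i+1}|+2|t_i-\tilde t_i|\big).$$

Since $f_{K+1}=\tilde f_{K+1}$ and $1-\delta\ge s$, this proves (8).

*Step 3: moving to $r_0$.* Suppose in addition that $u_j=\tilde u_j$ for $J\le j<K$. Write $f-\tilde f=p+h$, where $p(z)=\sum_{j<J}(u_j-\tilde u_j)z^j$ and $h$ vanishes to order $K$ at zero. By (8) and the Schwarz lemma,

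$$\sup_{|z|\le\rho_1}|h|\le3Ks^{-4K}\rho_1^K\|u-\tilde u\|_1=3K\rho_1^{K/2}\|u-\tilde u\|_1.$$

By Cauchy's estimate, the first $J$ Taylor coefficients of $h$ at $r_0$ have $\ell_1$ norm at most

$$3JK\Big(\frac2{1-\rho}\Big)^J\rho_1^{AJ/2}\,\|u-\tilde u\|_1\le2^{-J-1}\|u-\tilde u\|_1.$$

The last inequality holds for all $J\ge1$ once $A$ is large enough. On the other hand, the coefficients of $(z-r_0)^j$ have $\ell_1$ norm at most $2^j$. The Taylor coefficients of $p$ at $r_0$ therefore have $\ell_1$ norm at least $2^{-J}\|u-\tilde u\|_1$. Hence

$$\|a(t)-a(\tilde t)\|_1\ge2^{-J-1}\|u-\tilde u\|_1.$$

Thus, for fixed $u_J^{K-1}$, the vector $u_0^{J-1}$ is a $2^{J+1}$-Lipschitz function of $a$ in the $\ell_1$ norm. The part of this slice on which $a\in\mathcal B$ has $J$-dimensional volume at most $2^{J(J+1)}|\mathcal B|$. Integrating over $u_J^{K-1}$ and using Step 1 bounds the volume in $t$ by $(1-\delta^2)^{-K^2}2^{K+J(J+1)}|\mathcal B|$. $\blacksquare$

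## IV. The Minimax Context Quantizer

### A. Construction of the Quantizer

Return to $J,w,\varepsilon$ of Section II, and assume $J\le k/2$. Let $B\ge2$ be a constant, fixed in the proof of Theorem 1, and put $\varepsilon_1=B^J\varepsilon$. Let $J_1$ be the number of integers $j\ge0$ with $w^j\ge\varepsilon_1$. By (2), $J_1\le J$. Also $w^{J_1}<\varepsilon_1$, and the step sizes $h_j=\varepsilon_1w^{-j}$, $0\le j<J_1$, are at most one. Let $\mu=E[X_0T_0]>0$, which depends only on $\sigma$.

Given a context, the quantizer proceeds as follows.

- It averages $T_{2l-1}T_{2l}/\mu^2$ over $1\le l\le\lfloor k/2\rfloor$ and takes the nearest point $\hat r$ of $R$.
- It computes the Taylor coefficients $\alpha_0,\dots,\alpha_{J_1-1}$ of $\theta_k$ at $\hat r$.
- For $j=J_1-1,\dots,0$ in turn, it chooses $e_j\in[-h_j/2,h_j/2)$ so that the coefficient of $z^j$ in
$$\Pi(z)=\sum_{l<J_1}(\alpha_l+e_l)(z-\hat r)^l$$
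is a multiple of $h_j$. This is possible because that coefficient is $e_j$ plus a quantity already determined.
- It outputs the polynomial $\Pi$, with $\Pi=0$ if $J_1=0$.

The output lies in a lattice that does not depend on $\hat r$, so no levels are spent on describing $\hat r$.

### B. Analysis

We begin with the performance of this quantizer.

*Theorem 1:* There are $c,C$ such that, whenever $J\le ck$, the map above is a $(k,M)$-quantizer and $\mathcal E_r(Q)\le C^J\,\Gamma(k,M)$ for all $r\in R$.

*Proof:* By Cauchy's estimate, $|\theta_k^{(j)}|/j!\le C^{j+1}$ throughout $R$. Since $|e_j|\le1$, the coefficients of $\Pi$ are bounded by $C_0^J$, for a constant $C_0\ge1$ independent of $B$. Take $B=3C_0$. The number of possible outputs is then at most

$$\prod_{j<J_1}\frac{3C_0^J}{h_j}\le\prod_{j<J_1}\frac{w^j}{\varepsilon}\le M,$$

because every factor of the product in (2) is at least one.

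The variables $X_iT_i$ are i.i.d. and independent of the source, and the variables $X_iX_{i+1}$ are i.i.d. with mean $r$. Hence the products $T_{2l-1}T_{2l}$ are bounded and i.i.d. with mean $\mu^2r$. Integrating Hoeffding's inequality gives

$$E_r|\hat r-r|^{2j}\le(Cj/k)^j\le(Cw^2)^j,\qquad1\le j\le J.$$

Taylor's theorem gives

$$|\theta_k(r)-\Pi(r)|\le\sum_{j<J_1}h_j|r-\hat r|^j+C^{J_1+1}|r-\hat r|^{J_1}.$$

The $L_2$ norm of the right side is at most $C^J(\varepsilon_1+w^{J_1})\le2(CB)^J\varepsilon$. For fixed $r$, the value $\Pi(r)$ is a function of $S$, so $V_r(Q)\le C^J\Gamma$. Finally, $\Gamma\ge(J/k)^J\ge\rho^{2k}$ when $J/k$ is small enough. Lemma 1 completes the proof. $\blacksquare$

The converse shows that no quantizer does much better, except on a small set of sources.

*Theorem 2:* There is $c>0$ such that, for every $\eta\in(0,1]$, every $k,M$ with $J\le c\eta^4k$, and every $(k,M)$-quantizer $Q$,

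$$\big|\{r\in R:\ \mathcal E_r(Q)<(c\eta^4)^J\,\Gamma(k,M)\}\big|\le\eta.$$

We use two classical facts about a real polynomial $p$ of degree at most $d$ [14].

- *Remez's inequality:* $\max_I|p|\le(4|I|/|H|)^d\sup_H|p|$ for any subset $H$ of positive measure in an interval $I$.
- *Bernstein's growth estimate:* $|p(z)|\le(1+\sqrt2)^d\max_{[-1,1]}|p|$ for $|z|\le1$. The same bound then holds for every coefficient of $p$.

*Proof of Theorem 2:* Take $c$ small enough that $K=AJ\le k$ and $w\le(1-\rho)/2$. Let $r_0\in R$ and $I=[r_0-w,r_0+w]$. Suppose that $V_r(Q)\le v$ on a set $\mathcal H\subset I\cap R$ with $|\mathcal H|\ge\eta w$. We will prove that

$$v\ge(c_2\eta^4)^J\,\Gamma\tag{9}$$

for a constant $c_2>0$. Write $\gamma_r(S)=E_r[\theta_k(r)\mid S]$.

*Step 1: freezing the distant observations.* Split the context into $t=T_1^K$ and the remaining $2k-K$ observations $\omega$. Let $p_r$ be the density of $\omega$. The relative entropy of one transition of the chain is at most $(r-r_0)^2/(1-\rho^2)$. By data processing, for $r\in\mathcal H$,

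$$D(p_{r_0}\|p_r)\le\frac{2kw^2}{1-\rho^2}\le CJ.$$

Hence $E_{r_0}\log^+(p_{r_0}/p_r)\le CJ+1$. Define

$$\mathcal H(\omega)=\{r\in\mathcal H:\ p_r(\omega)\ge e^{-C_1J}p_{r_0}(\omega)\}.$$

For a large constant $C_1$, Markov's inequality shows that $|\mathcal H(\omega)|\ge|\mathcal H|/2$ with $P_{r_0}$-probability at least $1/2$.

Given the clean signal, $T_1,\dots,T_K$ are independent of one another and of $\omega$, and each has density at least $c$ on $[-\delta,\delta]$. So, for $r\in\mathcal H$,

$$v\ge c^K\int p_r(\omega)\int_{[-\delta,\delta]^K}\big(\theta_k(r)-\gamma_r(S)\big)^2\,dt\,d\omega.$$

Average over $r\in\mathcal H$ and keep only the pairs with $r\in\mathcal H(\omega)$. This yields one $\omega$, fixed from now on, such that $|\mathcal H(\omega)|\ge\eta w/2$ and the Lebesgue average of $(\theta_k(r)-\gamma_r(S))^2$ over $\mathcal H(\omega)\times[-\delta,\delta]^K$ is at most $C^Jv$.

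For at least half of the cube, the average over $r\in\mathcal H(\omega)$ is at most $2C^Jv$. That half contains a set $\mathcal G$ on which $S$ is constant, with

$$|\mathcal G|\ge\frac{(2\delta)^K}{2M}.\tag{10}$$

*Step 2: a cell determines $J$ Taylor coefficients.* Take $t,\tilde t\in\mathcal G$, and let $F$ be the difference of their functions (4), both completed with the entries of $\omega$. By (3) and (5), their values of $\theta_k(r)$ differ by at least $\rho_0(1-\rho^2)|F(r)|/4$. Both values are approximated by the same $\gamma_r(S)$. The average of $F^2$ over $\mathcal H(\omega)$ is therefore at most $C^Jv$, and $|F|\le C^J\sqrt v$ on a subset of $I$ of measure at least $\eta w/4$.

Let $p$ be the Taylor polynomial of $F$ at $r_0$ of degree $2J-1$. Since $|F|\le2$ on the unit disc, $|F-p|\le4(w/(1-\rho))^{2J}$ on $I$. Apply Remez's inequality to $p$, and then the coefficient bound to $x\mapsto p(r_0+wx)$. In the notation of Lemma 2, this gives

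$$|a_j(t)-a_j(\tilde t)|\le(C/\eta^2)^J\big(\sqrt v+w^{2J}\big)\,w^{-j},\qquad0\le j<J.\tag{11}$$

*Step 3: comparing volumes.* By (11), $a(\mathcal G)$ lies in a box. Lemma 2 and (10) give

$$\frac{(2\delta)^K}{2M}\le(C/\eta^2)^{J^2}\big(\sqrt v+w^{2J}\big)^J\,w^{-J(J-1)/2}.$$

Taking $J$th roots, we get $\sqrt v+w^{2J}\ge(c_1\eta^2)^J\varepsilon$ for a constant $c_1>0$. If the constant in the hypothesis is small enough, then $w\le c_1\eta^2/2$. By (2), it follows that $w^{2J}\le w^J\varepsilon\le\frac12(c_1\eta^2)^J\varepsilon$. This proves (9).

The set of $r$ with $V_r(Q)\le(c_2\eta^4/2)^J\Gamma$ therefore meets every such interval $I$ in measure less than $\eta w$. At most $1/w$ of these intervals cover $R$. The theorem now follows from Lemma 1. $\blacksquare$

Together, the two theorems identify the minimax excess loss.

*Corollary 1:* (a) There are $c,C$ such that, whenever $J\le ck$,

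$$c^J\,\Gamma(k,M)\le\mathcal E(k,M)\le C^J\,\Gamma(k,M).$$

(b) Suppose that $M\to\infty$, $\lambda=\log(k/\sqrt{\log M})\to\infty$ and $\log k=o(\log M)$. Then

$$\mathcal E(k,M)=\exp\big\{-(2+o(1))\sqrt{\lambda\log M}\big\}.$$

Moreover, for every $\tau>0$ and every sequence of $(k,M)$-quantizers, the set of $r\in R$ with $\mathcal E_r(Q)<\exp\{-(2+\tau)\sqrt{\lambda\log M}\}$ has measure tending to zero.

*Proof:* For (a), use Theorem 1, and Theorem 2 with $\eta=|R|/2$.

For (b), the integer $\lceil2\sqrt{\log M}\rceil$ eventually satisfies the inequality defining $J$. Hence $\ell=\log(k/J)\ge\lambda-O(1)\to\infty$. By (2),

$$J(J-1)\ell/4\le\log M\le J(J+1)\ell/4.$$

Since $\ell\le\log k=o(\log M)$, we have $J\to\infty$ and $J\sim2\sqrt{(\log M)/\ell}$. Thus $\ell=\lambda+\frac12\log\ell+O(1)$, so $\ell\sim\lambda$. Again by (2), $\log(1/\Gamma)\sim J\ell\sim2\sqrt{\lambda\log M}$. Factors $e^{O(J)}$ do not affect this exponent. Apply Theorem 1, and Theorem 2 with an arbitrarily small fixed $\eta$. $\blacksquare$

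If $k$ is large and at least a fixed power of $M$, then $J$ is bounded and part (a) is sharp up to constants. The cases $J=1,2,3$ give the table in Section I.

We next treat the quantizers of [1, Theorem 5]. A *product quantizer* applies a scalar quantizer with $L_i$ levels to each $Y_i$ in the context, where $\prod_iL_i\le M$. The following bounds hold even if the quantizer is tuned to $r$.

*Theorem 3:* For all $r\in R$, $k\ge1$ and $M\ge2$, every $(k,M)$-quantizer satisfies $\mathcal E_r(Q)\ge\max\{cM^{-2},c^{k+1}\}$. Every product quantizer satisfies

$$\mathcal E_r(Q)\ge\exp\big(-C\sqrt{\log M}\big).$$

*Proof:* Let $i\ge1$, and suppose that $S$ takes at most $L$ values as $Y_i$ varies with all other observations fixed. We claim that $\mathcal E_r(Q)\ge c^i/L^2$.

The event that $|T_j|\le1/2$ for all $1\le j<i$ has probability at least $c^i$. On this event, repeated use of (3) shows that changing $T_i$ by an amount $x$ changes $\theta_\infty(r)$ by at least $c_3^i|x|$, for a constant $c_3>0$. So, for at least half of the values $T_i\in[-1/2,1/2]$, the number $\theta_\infty(r)$ is at distance at least $c_3^i/(4L)$ from all $L$ available values of $E_r[\theta_\infty\mid S]$. The conditional density of $T_i$ on this interval is at least $c$. Lemma 1 proves the claim.

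The choices $(i,L)=(1,M)$ and $(k+1,1)$ give the first assertion. For a product quantizer, set $L_i=1$ for $i>k$ and let $m=\lceil\sqrt{\log M}\rceil$. Some $i\in\{1,\dots,m\}$ has $L_i\le M^{1/m}$, and so $\mathcal E_r(Q)\ge c^mM^{-2/m}$. $\blacksquare$

In the regime of Corollary 1(b), the quantizer of Section IV-A thus improves the exponent of every product quantizer by a factor of order at least $\sqrt\lambda$. If $r$ were known, uniform quantization of $\theta_k(r)$ would give excess loss at most $C(M^{-2}+\rho^{2k})$, by Lemma 1.

## V. Convergence Rate of the Denoiser

We now take $\Lambda(x,\hat x)=(x-\hat x)^2$ and observe $Y_1^n$. Let $S_i$ be the quantized context at position $i$. Let $L_n$ be the average loss over the $N=n-2k$ positions with a full context.

A *bank* on $Q$ is a denoiser of the form $\hat X_i=g_{S_i}(Y_i)$, where the rules $g_m:\mathbb R\to[-1,1]$ are nondecreasing and may depend on the data in any measurable way. The scheme of [1], with ties broken consistently, is a bank. Indeed, its rule in each class rounds to a grid the posterior mean under an estimated prior, and that mean is nondecreasing in $y$ under Gaussian noise.

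For achievability we use the *moment bank*, $g_m(y)=\hat\theta_m\oplus\tanh(y/\sigma^2)$. Here $\hat\theta_m$ is the mean of the $Y_i$ in class $m$, clipped to $[-\bar\theta,\bar\theta]$, and is zero for an empty class. The next lemma shows that learning the rules has little effect when $kM$ is small compared with $N$.

*Lemma 3:* For every $(k,M)$-quantizer and $r\in R$, every bank satisfies $E_rL_n\ge D_r(Q)-C(kM/N)^{1/3}$. The moment bank satisfies $E_rL_n\le D_r(Q)+C(kM/N)^{1/3}$.

*Proof:* We may assume $kM\le N$. Let $\psi_i$ be the shifts of a square-integrable function of $(X_{-k}^k,Y_{-k}^k)$. For $d>2k$, conditioning on $X_k$ and $X_{d-k}$ gives $|\mathrm{Cov}(\psi_0,\psi_d)|\le\rho^{d-2k}\,\mathrm{Var}\,\psi_0$. Hence

$$\mathrm{Var}\Big(\frac1N\sum_i\psi_i\Big)\le\frac{Ck}{N}E_r\psi_0^2.\tag{12}$$

Let $\xi_{m,x}$ be the supremum, over half-lines $H$, of the absolute difference between the empirical and true probabilities of $\{S=m,X_0=x,Y_0\in H\}$. Divide $\mathbb R$ into $G$ intervals that are equally likely for $Y_0$. Given $(S,X_0)$, each has probability at most $2/G$. Every half-line lies between two unions of these intervals that differ by one interval. Applying (12) and the Cauchy–Schwarz inequality to the $2MG$ cells gives

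$$E_r\sum_{m,x}\xi_{m,x}\le C\sqrt{kMG/N}+2/G\le C(kM/N)^{1/3}$$

for $G=\lceil(N/(kM))^{1/3}\rceil$.

For $x=\pm1$, the function $y\mapsto(x-g_m(y))^2$ is monotone with values in $[0,4]$. Integrating over its level sets shows that, simultaneously for all nondecreasing rules $g$, the loss $L_n$ is within $4\sum\xi_{m,x}$ of the risk $E_r(X_0-g_S(Y_0))^2$ computed with $g$ held fixed. That risk is at least $D_r(Q)$, which proves the first assertion.

The rule attaining $D_r(Q)$ is $\theta^*_m\oplus\tanh(y/\sigma^2)$, where $\theta^*_m=E_r[Y_0\mid S=m]\in[-\bar\theta,\bar\theta]$. Let $\pi_m$ and $\hat\pi_m$ be the true and empirical probabilities of class $m$. By (3), the risk of the moment bank exceeds $D_r(Q)$ by at most $C\sum_m\pi_m|\hat\theta_m-\theta^*_m|$. Furthermore,

$$\pi_m|\hat\theta_m-\theta^*_m|\le\Big|\frac1N\sum_i\mathbf 1\{S_i=m\}(Y_i-\theta^*_m)\Big|+2|\hat\pi_m-\pi_m|.$$

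By (12), the right side has expectation at most $C\sqrt{k\pi_m/N}$. The sum over $m$ is at most $C\sqrt{kM/N}$, which proves the second assertion. $\blacksquare$

We can now state the best rate available to this architecture.

*Theorem 4:* Take squared loss and fix $\beta\in(0,1)$. Let $k=k_n$ satisfy $\lambda_n=\log(k/\sqrt{\log n})\to\infty$ and $\log k=o(\log n)$. Consider banks on quantizers fixed in advance, with at most $k$ context symbols on each side and at most $n^\beta$ levels.

(a) For every sequence of such banks and every $\tau>0$,

$$E_rL_n-\mathbb D_r\ge\exp\big\{-(2+\tau)\sqrt{\beta\lambda_n\log n}\big\}$$

for all $r\in R$ outside a set whose measure tends to zero.

(b) The moment bank on the quantizer of Section IV-A, with $M=\lfloor n^\beta\rfloor$, satisfies

$$\sup_{r\in R}\,(E_rL_n-\mathbb D_r)\le\exp\big\{-(2-o(1))\sqrt{\beta\lambda_n\log n}\big\}.$$

*Proof:* Every quantizer in question is also a $(k,\lfloor n^\beta\rfloor)$-quantizer. Corollary 1(b) applies with $\lambda=\lambda_n+O(1)$, and its bounds are $n^{-o(1)}$. The error term in Lemma 3 is at most $n^{-(1-\beta)/3+o(1)}$, which is negligible in comparison. This gives (b), and also (a) when the corollary is used with $\tau/2$. $\blacksquare$

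For $k$ of order $\log n$, we have $\lambda_n\sim\frac12\log\log n$, and the optimal rate is

$$\exp\big\{-(1+o(1))\sqrt{2\beta\log n\,\log\log n}\big\}.$$

This slow rate is due to fixing the quantizer. The posterior mean is Lipschitz in $r$, uniformly in the data, so estimating $r$ from the whole sequence and using the unquantized posterior gives excess squared loss $O(1/n)$. Quantizers trained on the data are outside the scope of Theorems 2 and 4, and Theorem 4 does not cover $n^{1-o(1)}$ or more levels. Within its range, no change to the density estimator, the channel inversion or the fixed quantizer of [1] can produce a polynomial rate on this family.
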